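# Fixed-Parameter Algorithms for Capacitated Connectivity Augmentation and Unsplittable Flow Cover on Trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** In capacitated connectivity augmentation we are given an undirected graph with edge capacities, a target $R$, and links with sizes and costs. We must buy links so that every cut has capacity at least $R$. The Unsplittable Flow Cover problem (UFP-cover) is the special case in which the graph is a path. We take the number $k$ of bought links as the parameter and compare against the cheapest solution with at most $k$ links.

For arbitrary graphs, sizes and costs we give an FPT algorithm that buys at most $3k$ links and loses a factor $3+\epsilon$ in the cost. If the link sizes are quasi-polynomially bounded, or if the instance is UFP-cover on a tree with arbitrary sizes, we achieve $2k$ links and a factor $2+\epsilon$. In these two cases we also achieve $k$ links and a factor $1+\epsilon$ under resource augmentation. For arbitrary graphs and sizes we approximate, within a factor $1-\delta$, the largest increase of the minimum cut that $k$ links can provide.

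On the negative side, UFP-cover on a path is W[1]-hard even for polynomially bounded input data, which answers a question of Cristi, Mari and Wiese. Assuming ETH, their parameterized approximation scheme does not extend from paths to trees.

**Keywords** Capacitated network design · Unsplittable flow cover · Fixed-parameter algorithms · Approximation algorithms

## 1 Introduction

An instance of *capacitated connectivity augmentation* consists of an undirected graph $G=(V,E)$ with edge capacities in $\mathbb N$, a target $R\in\mathbb N$, and a set $L$ of *links*. Each link $i$ joins two vertices and has a size $p_i\in\mathbb N_{>0}$ and a cost $c_i\in\mathbb N$. A *cut* is a set $S$ with $\emptyset\ne S\subsetneq V$. Its *demand* is $u(S):=R-d(S)$, where $d(S)$ is the capacity of the edges leaving $S$. A link *crosses* $S$ if exactly one of its ends lies in $S$. A set $F\subseteq L$ is a *solution* if for every cut $S$ the links of $F$ crossing $S$ have total size at least $u(S)$. This is the capacitated network design problem with a global connectivity requirement [5, 6, 11], in which $G$ is the part of the network that already exists.

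In *UFP-cover on a tree*, each edge $e$ of a tree has a demand $u_e$, and each task $i$ has a path $P(i)$, a size and a cost. The selected tasks using $e$ must have total size at least $u_e$. To see that this is a special case, let $R:=2\max_e u_e$, give each edge $e$ the capacity $R-u_e$, and turn each task into a link between the ends of its path. Then only cuts that consist of a single edge can have positive demand.

Cristi, Mari and Wiese [8] studied UFP-cover on a path, parameterized by the number $k$ of selected tasks. They showed that it is W[1]-hard, but FPT for few task sizes or under resource augmentation. They also gave an FPT-2-approximation and, for unit costs, a parameterized approximation scheme (PAS). Their algorithms rely on the linear order of the edges. A general graph can have exponentially many cuts of positive demand, and these can cross each other. The best published polynomial time ratios that we know for it are $O(\log|V|)$ [6] and $O(\log R)$ [2].

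We determine which of the results of [8] survive beyond the path. Let $OPT(k)$ be the minimum cost of a solution with at most $k$ links ($\infty$ if there is none), let $n$ be the length of the input, and let $\epsilon,\delta\in(0,1]$. Each of our minimization algorithms either outputs a set as specified or correctly asserts that there is no solution with at most $k$ links.

### 1.1 Our Contribution

In Section 2 we show that a single link of a minimal solution behaves like a task on a path: the cuts that depend on it form a chain. As a warm-up this yields the following.

**Theorem 1** *If the links have at most $\Pi$ different sizes, then in time $(k\Pi/\epsilon)^{O(k)}n^{O(1)}$ we can compute a solution with at most $k$ links and cost at most $(1+\epsilon)OPT(k)$.*

In Section 3 we turn to resource augmentation. Let $\ell:=1+\lceil\log_2(p_{\max}/p_{\min})\rceil$. Since $(\log n)^{O(k)}\le k^{O(k)}n$, a factor $\ell^{O(k)}$ is FPT if the sizes are quasi-polynomially bounded. On trees we remove this factor altogether. We prove that a solution either splits at an edge that we can find by binary search, or we can compute the order of magnitude of its smallest tasks.

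**Theorem 2** *We can compute a set of at most $k$ links, of cost at most $(1+\epsilon)OPT(k)$, that is a solution for the demands $u(S)/(1+\delta)$,*

*(a) in time $(k\ell/(\epsilon\delta))^{O(k)}n^{O(1)}$ in any graph, and*

*(b) in time $2^{O(k^2)}(\epsilon\delta)^{-O(k)}n^{O(1)}$ for UFP-cover on a tree with arbitrary sizes.*

If we have a budget of $k$ links and want to make the network as robust as possible, no assumption on the graph or the sizes is needed.

**Theorem 3** *Let $g^*$ be the largest amount by which at most $k$ links can increase the minimum cut of $G$. In time $(k/\delta)^{O(k)}n^{O(1)}$ we can find at most $k$ links that increase it by at least $(1-\delta)g^*$.*

In Section 4 we satisfy the demands exactly by buying twice as many links.

**Theorem 4** *We can compute a solution with at most $2k$ links and cost at most $(2+\epsilon)OPT(k)$,*

*(a) in time $(k\ell/\epsilon)^{O(k)}n^{O(1)}$ in any graph, and*

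*(b) in time $2^{O(k^2)}\epsilon^{-O(k)}n^{O(1)}$ for UFP-cover on a tree with arbitrary sizes.*

Section 5 contains our most general result. With arbitrary sizes we can guess the size of a link only if it crosses a cut of nearly maximum demand. The same link may also be needed for many cuts of much smaller demand. We find a set $X$ such that the cuts of positive demand that split $X$ have only $4^k$ different shapes outside $X$. Then one additional link takes care of them.

**Theorem 5** *For arbitrary graphs, sizes and costs, in time $2^{O(k^2)}\epsilon^{-O(k)}n^{O(1)}$ we can compute a solution with at most $3k$ links and cost at most $(3+\epsilon)OPT(k)$.*

In Section 6 we prove lower bounds. The reduction in [8] uses exponentially large numbers, and that paper asks whether UFP-cover is FPT for polynomially bounded data.

**Theorem 6** *Consider UFP-cover with unit costs and polynomially bounded sizes and demands.*

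*(a) On a path it is W[1]-hard parameterized by $k$. Assuming ETH, it has no algorithm with running time $f(k)n^{o(k/\log k)}$.*

*(b) Assuming ETH, there is an $\epsilon_0>0$ such that on trees no algorithm with running time $f(k)n^{O(1)}$ distinguishes instances having a solution with $k$ tasks from instances having none with at most $(1+\epsilon_0)k$ tasks.*

So, assuming ETH, some constant loss is unavoidable in Theorems 4 and 5. We do not show that the factors 2 and 3 are optimal.

### 1.2 Other Related Work

UFP-cover has a polynomial time 4-approximation on paths [3] and an $O(1)$-approximation on trees [7]. On paths it is NP-hard already for three task sizes [10], so $k$ cannot be dropped as a parameter in Theorem 1. Parameterized algorithms for the packing version on trees appear in [15].

For links of unit size, Marx and Végh [17] showed that increasing the edge connectivity by one is FPT in $k$. Korhonen and Thorup [14] recently proved this for an arbitrary increase, with unit sizes and unit costs. This is the closest earlier result, and it is the case $\Pi=1$ with unit costs of Theorem 1. From [14] we take the idea of branching over few links that leave a leaf-like set, and the argument of Lemma 2, which is also known from source location [1]. Their exchange step uses that deleting a unit link can violate only minimum cuts. This fails for links with sizes, and Lemma 4 replaces it.

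The rounding of sizes and costs, and the trick of gaining slack by branching until the candidates avoid the optimum, come from [8]. Lemma 1 is the uncrossing argument of Gomory and Hu [12]. Inequalities on three cuts, as in Lemma 10, are familiar from the study of near-minimum cuts [4].

## 2 Few Different Link Sizes

We first simplify the costs. We guess the largest cost $c^*$ in an optimal solution and delete all more expensive links. If $c^*>0$, we replace each $c_i$ by $\lfloor c_i/\mu\rfloor$, where $\mu:=\epsilon c^*/(3k)$. Consider a set of at most $\alpha k$ links, $\alpha\le3$, whose new cost is at most $\alpha$ times the new cost of the optimal solution. Its original cost is at most $\alpha\,OPT(k)+\alpha k\mu\le(\alpha+\epsilon)OPT(k)$. Hence from now on **all costs are integers in $\{0,\dots,C\}$ with $C=O(k/\epsilon)$**, and we aim for the factors 1, 2 and 3.

A cut is *deficient* if its demand is positive. A cut *splits* a set $X$ if it contains some but not all vertices of $X$. Setting $u(\emptyset)=u(V)=R$, the submodularity and symmetry of $d$ give, for all $X,Y\subseteq V$,

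$$u(X\cap Y)+u(X\cup Y)\ge u(X)+u(Y),\tag{1}$$

$$u(X\setminus Y)+u(Y\setminus X)\ge u(X)+u(Y).\tag{2}$$

For $\theta\ge0$, a *$\theta$-leaf* is a cut $X$ with $u(X)>\theta$ such that every cut that splits $X$ has demand at most $\theta$.

**Lemma 1** *If some cut has demand larger than $\theta$, then we can compute a $\theta$-leaf in polynomial time.*

*Proof* We maintain vertices $s,t$ and a minimum $s$-$t$ cut $X\ni s$ with $u(X)>\theta$. Suppose that some $v,w\in X$ have a minimum $v$-$w$ cut $Z$ with $u(Z)>\theta$. By taking the complement we may assume $t\notin Z$. Then $Z\cup X$ separates $s$ from $t$, so $u(Z\cup X)\le u(X)$, and (1) gives $u(Z\cap X)\ge u(Z)$. Thus $Z\cap X$ is a minimum $v$-$w$ cut and a proper subset of $X$. We continue with it. When no such pair remains, $X$ is a $\theta$-leaf. □

**Lemma 2** *Suppose that there is a solution with at most $k$ links, $k\geq 1$. Given $N\subseteq V$, in polynomial time we can compute $N'\subseteq N$ with $|N'|\le2k$ that intersects every deficient cut that intersects $N$.*

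*Proof* Start with $N':=N$. While $|N'|\ge2$ and for some $v\in N'$ no deficient cut $S$ satisfies $S\cap N'=\{v\}$, delete $v$. This is a minimum cut computation, and it preserves the required property.

Suppose that $|N'|\ge2$ at the end. For each $v\in N'$ let $S_v$ be an inclusion-minimal deficient cut with $S_v\cap N'=\{v\}$. For $v\ne w$, by (2) one of $S_v\setminus S_w$ and $S_w\setminus S_v$ is deficient. By minimality $S_v\cap S_w=\emptyset$. Each of these disjoint cuts contains an end of a link of the solution, so $|N'|\le2k$. □

Whenever this procedure returns more than $2k$ vertices, we reject the current instance.

**Lemma 3** *Let $T\subseteq V$ intersect every deficient cut. If $S,S'$ are deficient and $S\cap T=S'\cap T$, then $S\subseteq S'$ or $S'\subseteq S$.*

*Proof* Otherwise $S\setminus S'$ and $S'\setminus S$ are cuts that avoid $T$. Neither is deficient, contradicting (2). □

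Let $F$ be an inclusion-minimal solution and let $i\in F$ have the ends $a$ and $b$. We call a cut $S\ni a$ *critical* if $F\setminus\{i\}$ does not cover its demand. The missing amount is at most $\min\{p_i,u(S)\}$. To replace $i$ by other links it suffices to supply this amount on every critical cut.

**Lemma 4** *The critical cuts form a chain. There are deficient cuts $A\ni a$ and $B\ni b$ such that $A\subseteq S\subseteq V\setminus B$ for every critical cut $S$.*

*Proof* Add $F\setminus\{i\}$ to $G$, using the sizes as capacities. The new graph has a deficient cut by the minimality of $F$, and each of its deficient cuts separates $a$ from $b$. Apply Lemma 3 to this graph with $T=\{a,b\}$. Let $A$ be the smallest critical cut and $B$ the complement of the largest. Both are deficient also in $G$. □

For a cut $X$ let $L(X,q,c)$ be the set of links that cross $X$ and have size at least $q$ and cost at most $c$. Each of them has an *inner* end in $X$ and an *outer* end. For a set $M$ of links crossing $X$, we apply Lemma 2 to their outer ends and keep one link of $M$ for each returned vertex. We call the result $\mathrm{out}(M)$, and we define $\mathrm{in}(M)$ in the same way for the inner ends. Let $\mathrm{out}_2(M):=\mathrm{out}(M)\cup\mathrm{out}(M\setminus\mathrm{out}(M))$.

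**Lemma 5** *Let $i\in F$ cross $X$ with inner end $a$, let $q\le p_i$, and let $M:=L(X,q,c_i)$. Then $\mathrm{out}(M)$ contains a link that crosses every critical cut $S\supseteq X$. If $i\notin\mathrm{out}(M)$, then $\mathrm{out}_2(M)$ contains two such links.*

*Proof* We have $i\in M$, and the outer end of $i$ lies in the deficient cut $B$. So some link of $\mathrm{out}(M)$ has its outer end in $B$, and this link crosses every $S$ with $X\subseteq S\subseteq V\setminus B$. If $i\notin\mathrm{out}(M)$, the same argument applies to $M\setminus\mathrm{out}(M)$. □

Our algorithms for general graphs all use the same recursion. Call $\mathcal C\subseteq L$ an *$\alpha$-candidate set* if the following holds for every minimal solution $F$ with $1\le|F|\le k$ and $F\cap\mathcal C=\emptyset$. There are $i\in F$ and $J\subseteq\mathcal C$ such that $|J|\le\alpha$, each link of $J$ costs at most $c_i$, and $(F\setminus\{i\})\cup J$ is a solution.

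**Lemma 6** *Suppose that we can compute an $\alpha$-candidate set of size at most $\gamma$ in time $\tau$, for the given instance and for all instances obtained from it by moving links into $G$. Then in time $(\gamma+1)^{\alpha k}\tau\, n^{O(1)}$ we can compute a solution with at most $\alpha k$ links and cost at most $\alpha\,OPT(k)$, if $OPT(k)<\infty$.*

*Proof* If no cut is deficient, we return $\emptyset$. Otherwise, if $k=0$, we reject. In the remaining case, for each $J\subseteq\mathcal C$ with $1\le|J|\le\alpha$, we move $J$ into $G$ and recurse with parameter $k-1$. We return the cheapest solution found.

Let $F$ be a minimal solution with at most $k$ links. If there is a link $i\in F\cap\mathcal C$, consider $J=\{i\}$. Otherwise take $i$ and $J$ from the definition. In both cases $F\setminus\{i\}$ solves the new instance and $c(J)\le\alpha c_i$. The claim follows by induction. □

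*Proof of Theorem 1* Compute a $0$-leaf $X$. Let $\mathcal C$ be the union of the sets $\mathrm{out}(L(X,q,c))$ over all $\Pi$ sizes $q$ and all costs $c$, so $|\mathcal C|\le2k\Pi(C+1)$. Any solution contains a link $i$ that crosses $X$. Let $a$ be its inner end. No deficient cut splits $X$, so all critical cuts contain $X$. By Lemma 5 with $q=p_i$, the set $\mathcal C$ is a 1-candidate set, and we apply Lemma 6. □

## 3 Resource Augmentation

We first prove Theorem 2(a). We partition the links into $O(\ell/\delta)$ classes such that the sizes within a class differ by a factor of at most $1+\delta$. We raise each size to the largest size in its class and apply Theorem 1. Every solution remains a solution after the rounding. With its true sizes, the computed set covers at least $u(S)/(1+\delta)$ on each cut $S$.

### 3.1 Arbitrary Sizes on Trees

In this subsection we prove Theorem 2(b), and we speak of edges and tasks. Let $\eta:=\delta/(2k)$ for the initial value of $k$, so that $(1+\eta)^k\le1+\delta$. A set of tasks *$\rho$-covers* an edge $e$ if those of its tasks that use $e$ have total size at least $u_e/\rho$.

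We design a recursive procedure $\mathrm{Cover}(k,\beta)$. It either fails or returns at most $k$ tasks of total cost at most $\beta$ that $(1+\eta)^k$-cover all edges. It must not fail if there is a solution $F$ with $|F|\le k$ and $c(F)\le\beta$. The procedure tries all options for each guess below and checks the outcome, so we only need to show that some option succeeds. At the top level we try all $\beta\le kC$.

We contract all edges with $u_e\le0$ and discard the tasks whose path becomes empty. If no edge remains, we return $\emptyset$. Each leaf of the tree is an end of a task in $F$, so we fail if there are more than $2k$ leaves. Hence the tree consists of at most $4k$ *lines*, i.e., maximal paths whose inner vertices have degree two.

Sort $F$ by nondecreasing size. Let $F^-$ be the longest prefix in which consecutive sizes differ by a factor of at most $k/\eta$, and let $F^+:=F\setminus F^-$. We call an edge *heavy* if a task of $F^+$ uses it, and *light* otherwise. The total size $p(F^-)$ is at most $\eta$ times the size of any task in $F^+$. Therefore:

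- the tasks of $F^+$ alone $(1+\eta)$-cover every heavy edge, and
- every light edge has demand at most $p(F^-)$.

For an oriented edge $y$, let $E_y$ be the edge set of the component that contains the head of $y$ once $y$ is deleted. We say that $F$ *splits at $y$* if $E_y\ne\emptyset$ and there is a partition $F=F_1\,\dot\cup\,F_2$ such that $F_1$ $(1+\eta)$-covers $E_y$ and $F_2$ $(1+\eta)$-covers $E\setminus E_y$. Both parts are then nonempty.

**Lemma 7** *Suppose that there is a light edge and that $F$ splits at no edge. Then*

1. *some edge incident to a leaf is light, and*
2. *if a line contains a light edge, then each of its edges is used by a task of $F^-$.*

*Proof* For a light oriented edge $y$, let $F_1$ be the set of tasks of $F$ whose paths lie in $E_y$, and let $F_2:=F\setminus F_1$. Then $F_2$ covers $E\setminus E_y$. Also $F_1$ $(1+\eta)$-covers all heavy edges in $E_y$, since no task of $F^+$ uses $y$.

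For the first claim, root the tree at a leaf. Let $y$ be a light edge with no light edge below it, oriented downwards. If $E_y\ne\emptyset$, then $F$ splits at $y$. So $y$ is incident to a leaf.

For the second claim, suppose that a line contains a light edge and an edge $y'$ that $F^-$ does not use. Then $y'$ is heavy. Let $y$ be a light edge of this line closest to $y'$, oriented towards $y'$. A task of $F_2$ that uses an edge of $E_y$ also uses $y$. So it belongs to $F^-$ and ends before $y'$. Within $E_y$ it therefore uses only edges between $y$ and $y'$, and these are heavy. Every light edge of $E_y$ is thus covered by $F_1$ alone, and $F$ splits at $y$, a contradiction. □

We guess which of the following three cases applies.

**Case 1: all edges are heavy.** We divide all demands by $1+\eta$ and call $\mathrm{Cover}(k-1,\beta)$. The call succeeds because of $F^+$.

**Case 2: $F$ splits at some $y$.** We guess the line of $y$, its orientation, $k_1:=|F_1|$, and $\beta_1:=c(F_1)$. Orient the edges $y_1,\dots,y_m$ of this line like $y$, numbered so that $E_{y_1}\subset\dots\subset E_{y_m}$, and let $y=y_{j^*}$.

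Say that $j$ *succeeds* if $\mathrm{Cover}(k_1,\beta_1)$ succeeds with the demands $u_e/(1+\eta)$ on $E_{y_j}$ and zero elsewhere. Every $j\le j^*$ succeeds. By binary search we find a $j$ that succeeds such that $j=m$ or $j+1$ does not succeed. Then $j\ge j^*$.

Next we call $\mathrm{Cover}(k-k_1,\beta-\beta_1)$ with the demands $u_e/(1+\eta)$ on $E\setminus E_{y_j}$ and zero elsewhere. This call succeeds because of $F_2$. We return the union of the two sets. They may overlap, which does no harm because they are responsible for disjoint sets of edges.

**Case 3: Lemma 7 applies.** We guess the set $\Lambda$ of lines that contain a light edge, as well as $k^-:=|F^-|$ and $\beta^-:=c(F^-)$. We compute the largest task size $\sigma$ for which there is a set $F'$ with the following properties:

- it has at most $k^-$ tasks and total cost at most $\beta^-$,
- each of its tasks has size at least $\sigma$, and
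- every edge of every line in $\Lambda$ is used by one of its tasks.

For each value of $\sigma$ this is an instance with unit sizes and demands in $\{0,1\}$, which Section 2 solves exactly. Let $p^-$ be the smallest size in $F^-$. By Lemma 7 we have $\sigma\ge p^-$. We guess whether $\sigma\ge p(F^-)$.

If so, $F'$ covers all light edges. We call $\mathrm{Cover}(k-k^-,\beta-\beta^-)$ with the demands $u_e/(1+\eta)$ on the edges that $F'$ does not cover, and zero elsewhere. The call succeeds because of $F^+$, and we return its result together with $F'$.

Otherwise $p^-\le\sigma<p(F^-)\le Qp^-$ for $Q:=k(k/\eta)^{k-1}$. Hence all sizes in $F^-$ lie in $[\sigma/Q,\sigma Q]$. By Lemma 7 some task $i\in F^-$ ends in a leaf $x$. We guess $x$, the cost $c_i$, and a value $q=\sigma(1+\eta)^r$, $r\in\mathbb Z$, with $q\le p_i<(1+\eta)q$. There are $O((k/\eta)\log(k/\eta))$ options for $r$.

Among the tasks that end in $x$ and have size at least $q$ and cost at most $c_i$, we keep one for each inclusion-maximal path. These are at most $2k$ tasks, and we guess one of them, $j$, with $P(j)\supseteq P(i)$. We select $j$, remove it from the input, reduce the demands on $P(j)$ by $(1+\eta)p_j$, and call $\mathrm{Cover}(k-1,\beta-c_j)$. The call succeeds because of $F\setminus\{j\}$ if $j\in F$, and because of $F\setminus\{i\}$ otherwise.

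**Running time.** In all cases the recursive calls have a smaller parameter and we lose one factor $1+\eta$, so the returned set is as required. Each call makes at most $2^{O(k)}((C+1)/\eta)^{O(1)}\log n$ recursive calls, and the depth is at most $k$. Since $(\log n)^k\le k^{O(k)}n$, Theorem 2(b) follows.

### 3.2 Maximizing the Minimum Cut

*Proof of Theorem 3* Let $\lambda$ be the minimum cut value of $G$. For an integer $g\ge1$ let $R:=\lambda+g$, so that all demands are at most $g$. We replace each $p_i$ by $\min\{p_i,g\}$, rounded up to a multiple of $\delta g/k$, and apply Theorem 1 with unit costs and $\Pi\le k/\delta+1$. This succeeds whenever $g\le g^*$. If it succeeds, the returned links increase the minimum cut by at least $g-\delta g$ with their true sizes. Binary search finds a $g\ge0$ such that $g$ succeeds (trivially so for $g=0$) and $g+1$ does not. Then $g\ge g^*$. □

## 4 FPT-2-Approximation Algorithm

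Intuitively, two links that are each more than half as large as $i$ can replace $i$ without any resource augmentation.

*Proof of Theorem 4(a)* Compute a $0$-leaf $X$. Let $\mathcal C$ be the union of the sets $\mathrm{out}_2(L(X,q,c))$ over all costs $c$ and all powers of two $q\in(p_{\min}/2,p_{\max}]$. Then $|\mathcal C|=O(k\ell(C+1))$.

Let $F$ be a minimal solution disjoint from $\mathcal C$, let $i\in F$ cross $X$, and choose $q$ with $q\le p_i<2q$. All critical cuts contain $X$. By Lemma 5, two links of $\mathcal C$ cross all of them, and their total size exceeds $p_i$. So $\mathcal C$ is a 2-candidate set, and we apply Lemma 6. □

*Proof of Theorem 4(b)* We follow [8, Section 4]. Let $F$ be a solution with $|F|\le k$ and $c(F)\le\beta$. Section 3.1 with $\delta=1$ gives at most $k$ tasks $F'$ of cost at most $\beta$ that cover half of each demand. We guess whether $F'\cap F=\emptyset$.

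If not, we guess a task $j\in F'\cap F$, select it, and recurse on the residual instance with $k-1$ and $\beta-c_j$. Otherwise $F\cup F'$ is a solution for the demands $\frac32u_e$. We run the algorithm of Section 3.1 on these demands with $2k$, $2\beta$ and $\delta=\frac12$, and its output covers the demands $u_e$. The recursion has depth at most $k$ and at most $k+1$ branches per node. □

## 5 FPT-3-Approximation for Arbitrary Sizes

In this section we prove Theorem 5 by constructing a 3-candidate set of size $2^{O(k)}(C+1)$. We can no longer use a $0$-leaf, since we would not know the size of a link that crosses it. Instead we use a $\theta$-leaf, where $\theta$ is close to the maximum demand $U>0$. The price is that deficient cuts may split this leaf.

We apply Lemma 2 to $N=V$ and obtain a set $T$ of at most $2k$ *terminals* that intersects every deficient cut. For distinct terminals $s,t$, let $\mu(s,t)$ be the largest demand of a cut that separates them. Define $\theta_h:=U/(2k)^h$. Fix a minimal solution $F$ with $|F|\le k$. We call $h$ *good* if the interval $(\theta_{h+1},\theta_h]$ contains neither the size of a link of $F$ nor a value $\mu(s,t)$.

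**Lemma 8** *Some $h\in\{1,\dots,3k\}$ is good.*

*Proof* At most $k$ of the intervals contain a size of $F$. For $\theta>0$, the relation "$s=t$ or $\mu(s,t)\le\theta$" is an equivalence relation on $T$, and it becomes finer as $\theta$ decreases. If an interval contains a value $\mu(s,t)$, then the number of classes increases from $\theta_h$ to $\theta_{h+1}$. This happens at most $2k-1$ times. □

Let $h$ be good, let $\theta:=\theta_h$, and let $X$ be a $\theta$-leaf. It exists since $U>\theta$.

**Lemma 9** *Some link $i\in F$ with $p_i>\theta$ crosses $X$.*

*Proof* Some link of $F$ that crosses $X$ has size at least $u(X)/k>\theta_{h+1}$. Since $h$ is good, its size exceeds $\theta$. □

The next lemma is the key step. It says that a deficient cut that splits $X$ is determined outside $X$ by its terminals.

**Lemma 10** *Let $S,S'$ be deficient cuts that split $X$ and satisfy $S\cap T=S'\cap T$. Then $S\setminus X=S'\setminus X$.*

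*Proof* By Lemma 3 we may assume $S\subseteq S'$. Suppose that $I:=S'\setminus(S\cup X)$ is nonempty. It contains no terminal, so $u(I)\le0$. Let $Y_1:=S\cap X$ and $Y_2:=X\setminus S'$. These are disjoint nonempty subsets of $X$. We apply (1) to $S$ and $X$, and (2) to $S'$ and $S\cup X$:

$$u(Y_1)+u(S\cup X)\ge u(S)+u(X),\qquad u(I)+u(Y_2)\ge u(S')+u(S\cup X).$$

Adding the two inequalities yields

$$u(Y_1)+u(Y_2)\ge u(S)+u(S')+u(X)-u(I)>\theta.\tag{3}$$

Both $Y_1$ and $Y_2$ split $X$, so each has demand at most $\theta$. By (3) both are deficient, and hence there are terminals $s\in Y_1$ and $t\in Y_2$. Every cut that separates $s$ from $t$ splits $X$, so $\mu(s,t)\le\theta$. Since $h$ is good, even $\mu(s,t)\le\theta_{h+1}\le\theta/2$. But $Y_1$ and $Y_2$ both separate $s$ from $t$, so $u(Y_1)+u(Y_2)\le\theta$. This contradicts (3). □

We now define $\mathcal C$ without knowing $F$. For each $h\in\{1,\dots,3k\}$ we compute a $\theta_h$-leaf $X$, and for each cost $c$ we add the following links.

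1. For each $q=2^r\theta_h\le U$ with $r\in\{0,1,2,\dots\}$, we add $\mathrm{out}_2(L(X,q,c))$. There are $O(k\log(2k))$ such values $q$.
2. For each $T'\subseteq T$ we search for a deficient cut $S_{T'}$ that splits $X$ and satisfies $S_{T'}\cap T=T'$. This takes one minimum cut computation for each ordered pair of vertices of $X$. If it exists, let $M(T',c)$ be the set of links in $L(X,\theta_h,c)$ whose outer end is not in $S_{T'}$. We add $\mathrm{in}(M(T',c))$.

The set $\mathcal C$ has size $2^{O(k)}(C+1)$ and is computed in time $2^{O(k)}(C+1)n^{O(1)}$.

**Lemma 11** *The set $\mathcal C$ is a 3-candidate set.*

*Proof* Let $F$ be disjoint from $\mathcal C$. Take a good $h$, the corresponding $\theta$ and $X$, and the link $i$ from Lemma 9, with inner end $a$ and outer end $b$. Every critical cut contains $a$, so it either contains $X$ or splits $X$.

A critical cut that contains $X$ misses at most $\min\{p_i,U\}$. Choose $q=2^r\theta$ with $q\le\min\{p_i,U\}<2q$. By Lemma 5, two links added in step 1 cross all these cuts, and their total size is at least $2q$.

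A critical cut $S$ that splits $X$ misses at most $u(S)\le\theta$. Suppose that there is such a cut. By Lemma 4 there is a largest one, $S^*$. Let $T':=S^*\cap T$. Lemma 10 gives $S_{T'}\setminus X=S^*\setminus X$. Since $b\notin S^*$, we have $i\in M(T',c_i)$. The inner end of $i$ lies in the deficient cut $A$ of Lemma 4. Hence some link $j\in\mathrm{in}(M(T',c_i))$ has its inner end in $A$. Its outer end is not in $S^*$, so $j$ crosses every cut $S$ with $A\subseteq S\subseteq S^*$. Also $p_j\ge\theta$.

These at most three links replace $i$, and each costs at most $c_i$. □

Theorem 5 follows from Lemmas 6 and 11.

## 6 Hardness

Both parts of Theorem 6 use the same gadget. A *track system* consists of tracks $r=1,\dots,q$ with domains $D_r\subseteq\{0,\dots,N\}$, a target $Z\in\{0,\dots,qN\}$, and a set of *tests*. A test consists of two distinct tracks $r,r'$ and functions $f:D_r\to\{0,\dots,N\}$ and $f':D_{r'}\to\{0,\dots,N\}$. Each track occurs in at most four tests. An assignment $x_r\in D_r$ is *valid* if $\sum_r x_r=Z$ and $f(x_r)=f'(x_{r'})$ for all tests.

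Intuitively, we represent each track by 31 consecutive tasks whose endpoints encode its value. The value can only decrease from one task to the next. As in the reduction of [8], two opposite sum constraints force it to stay constant.

**Columns.** Each test shares a track with at most six others, so we can partition the tests into seven classes in which no track occurs twice. Each *column* $j\in\{1,\dots,31\}$ has a permutation $\pi_j$ of the tracks, called the *rank*, and functions $\varphi_{r,j}$. Unless stated otherwise, $\pi_j$ is the identity and $\varphi_{r,j}=0$.

- We set $\varphi_{r,1}(x):=-x$ and $\varphi_{r,30}(x):=x$.
- The fourteen *test columns* $j=3,5,\dots,29$ correspond to the pairs of a class and a sign $s\in\{+1,-1\}$. The tracks $r,r'$ of the $t$-th test of the class get the ranks $2t-1$ and $2t$. We set $\varphi_{r,j}:=sf$ and $\varphi_{r',j}:=-sf'$.

**Path and tasks.** Let $W:=2qN+1$, $B:=q^2W+2qN+1$, and $b_{r,j}:=B+W\pi_j(r)$. The path consists of 31 *blocks*. Each block consists, for $g=1,\dots,q$, of a *zone* $g$ with $N$ edges followed by one edge, the *gate* $g$.

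There is a task $(r,j,x)$ of size $b_{r,j}+\varphi_{r,j}(x)$ for each $x\in D_r$ if $j\le30$, and for each $x\in\{0,\dots,N\}$ if $j=31$. It starts in block $j$ after $x$ edges of zone $\pi_j(r)$. It ends in block $j+1$ after $x$ edges of zone $\pi_{j+1}(r)$, or at the right end of the path if $j=31$.

**Demands.** Let

$$\Lambda_{j,g}:=\sum_{r:\pi_j(r)\le g}b_{r,j}+\sum_{r:\pi_j(r)>g}b_{r,j-1},$$

where the second sum is omitted for $j=1$. Gate $g$ of block $j$ has demand $\Lambda_{j,g}-qN$, with three exceptions.

- The last gate of block 1 has demand $\Lambda_{1,q}-Z$.
- The last gate of block 30 has demand $\Lambda_{30,q}+Z$.
- If $j$ is a test column whose class has a $t$-th test, then gate $2t$ of block $j$ has demand $\Lambda_{j,2t}$.

The zones of block 1 have demand zero. For $j\ge2$, the edges of zone $g=\pi_j(r)$ have demand $\Lambda_{j,g}-b_{r,j}+B-qN$. All numbers are polynomial in $q$ and $N$.

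**Lemma 12**

1. *For a valid assignment, the tasks $(r,j,x_r)$ form a solution.*
2. *Every solution has at least $q$ tasks in each column.*
3. *If a solution has exactly $q$ tasks in each column, then it has exactly one task $(r,j,x_{r,j})$ for each $r$ and $j$. Moreover, the values $x_r:=x_{r,1}$ form a valid assignment, and $x_{r,31}\le x_r$.*

*Proof* For the first claim, each edge in a block $j\ge2$ is used by exactly one task of each track, and gate $g$ of block 1 is used by the tasks of rank at most $g$. The terms $\varphi$ on an edge sum to at least $-qN$. On the exceptional gates they sum to $-Z$, $Z$ and $0$, respectively. So all demands are met.

Every size is at most $B+qW+N$. By the choice of $B$, a demand of at least $tB-qN$ with $t\le q$ needs at least $t$ tasks. So gate $g$ of block 1 needs $g$ tasks, and every other gate needs $q$ tasks. The last gate of block $j$ is used only by column $j$, which proves the second claim.

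For the third claim, we first show by induction on $j$ that column $j$ has one task of each track. For $j\ge2$, exactly $q-g$ selected tasks of column $j-1$ use gate $g$ of block $j$. So for every $j\geq 1$ and every $g$, at least $g$ selected tasks of column $j$ have rank at most $g$. If their ranks are not exactly $1,\dots,q$, then the ranks sum to less than $q(q+1)/2$. The last gate of block $j$ then receives at most $\Lambda_{j,q}-W+qN<\Lambda_{j,q}-qN$, a contradiction.

Suppose that $x_{r,j}>x_{r,j-1}$. Then some edge of zone $g=\pi_j(r)$ in block $j$ is used by no selected task of track $r$. It receives at most $\Lambda_{j,g}-b_{r,j}+qN$, which is less than its demand. Hence $x_{r,1}\ge\dots\ge x_{r,31}$. The last gates of blocks 1 and 30 give $\sum_r x_{r,1}\le Z\le\sum_r x_{r,30}$. Therefore $x_{r,1}=\dots=x_{r,30}$ for every $r$, and these values sum to $Z$.

Finally, fix a class and let $\Delta_t:=f(x_r)-f'(x_{r'})$ for its $t$-th test. The column before a test column has $\varphi=0$. So gate $2t$ enforces $s(\Delta_1+\dots+\Delta_t)\ge0$, for both signs $s$. Thus all $\Delta_t$ are zero. □

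### 6.1 W[1]-Hardness on a Path

We reduce from Partitioned Subgraph Isomorphism. We are given a pattern graph $H$ with $m$ edges and no isolated vertices, and a host graph whose vertices are partitioned into classes $V_w$, $w\in V(H)$. We must choose one vertex from each class so that the edges of $H$ map to edges of the host. The problem contains Multicolored Clique and is therefore W[1]-hard parameterized by $m$. Assuming ETH, it has no algorithm with running time $f(H)n^{o(m/\log m)}$ [16].

*Proof of Theorem 6(a)* Number the vertices and the edges of the host with integers in $\{1,\dots,n_0\}$, and let $Z:=N:=mn_0$. For each edge $ww'$ of $H$ we create a track whose domain is the set of host edges between $V_w$ and $V_{w'}$. For each $w$ we order the edges of $H$ at $w$. For each two consecutive ones we test that their host edges have the same end in $V_w$. One more track has the domain $\{0,\dots,N\}$ and no tests, and it serves to make the sum equal to $Z$.

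Each track occurs in at most four tests, and a valid assignment exists if and only if we started with a yes-instance. By Lemma 12 this holds if and only if there is a solution with at most $k:=31(m+1)$ tasks. □

For $\delta=1/\max_e u_e$, resource augmentation has no effect on integral instances. So, assuming ETH, the running times in Theorem 2 cannot be improved to $f(k)(1/\delta)^{o(k/\log k)}n^{O(1)}$.

### 6.2 No Approximation Scheme on Trees

We use the following consequence of the theorem of Guruswami, Lin, Ren, Sun and Wu [13] and the standard degree reduction [9, Lemma 4.1]. Consider binary constraint satisfaction instances with $h$ variables and an alphabet of size at most $n$, in which each variable occurs in at least one and at most $d$ constraints. Assuming ETH, there are constants $d$ and $\gamma>0$ such that no algorithm with running time $f(h)n^{O(1)}$ distinguishes satisfiable instances from instances in which every assignment violates at least a $\gamma$-fraction of the constraints.

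*Proof of Theorem 6(b)* Color the constraints with $D:=2d-1$ colors so that the constraints of each variable get distinct colors. Take two copies of the instance. For each variable and each color that is missing at it, join its two copies by a constraint of that color that is always satisfied. Now each of the $2h$ variables has exactly one constraint of each color. Number the alphabet, and the satisfying pairs of each constraint, with integers in $\{1,\dots,N\}$. In each constraint, designate one of the two variables as the first.

For each variable $v$ we build a track system with $q:=2D$ tracks $t^+,t^-$, $t=1,\dots,D$, and target $D(N+1)$. The tracks are numbered in the same way for all variables. The tracks $t^+$ and $t^-$ encode a satisfying pair $z$ of the constraint of color $t$ at $v$. If $v$ is its first variable, they have the values $z$ and $N+1-z$, respectively, and otherwise these values are swapped. We test that $t^+$ and $t^-$ encode the same pair, and that the pairs encoded by $t^+$ and $(t+1)^+$ assign the same value to $v$.

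We glue the $2h$ resulting paths together at their right ends and call them the *legs* of the tree. We replace the tasks of column 31 as follows. For each constraint of color $t$, with variables $v$ and $w$, each $r\in\{t^+,t^-\}$, and each $y\in\{1,\dots,N\}$, we create one task. Its path is the union of the paths of $(r,31,y)$ in the leg of $v$ and $(r,31,N+1-y)$ in the leg of $w$. Its size is their common size $b_{r,31}$. On each leg the new tasks act as tasks of column 31, so Lemma 12 still applies.

If the instance is satisfiable, Lemma 12 yields a solution with $k:=2h(30q+q/2)=61qh$ tasks.

Conversely, take a solution with at most $(1+\epsilon_0)k$ tasks. We charge each new task half to each of its two legs, and every other task to its own leg. Each leg is charged at least $30q+q/2$. Call a leg *regular* if it has exactly $q$ tasks in each column. Every other leg is charged at least $1/2$ more, so at most $122\epsilon_0qh$ legs are not regular.

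A regular leg has a valid assignment $x^v$, which gives $v$ a value. Suppose that the legs of $v$ and $w$ are regular and share a constraint of color $t$. By Lemma 12, $x^v_r+x^w_r\ge N+1$ for both $r\in\{t^+,t^-\}$. The two left-hand sides sum to $2(N+1)$, so both inequalities are tight. Hence both legs encode the same pair, and the constraint is satisfied.

Thus at most $122\epsilon_0qhd$ constraints of the first copy are violated, out of at least $h/2$. For $\epsilon_0<\gamma/(244qd)$ this is less than a $\gamma$-fraction. □

## 7 Conclusion and Open Questions

The results of [8] on few sizes, resource augmentation and the factor 2 hold on all trees, and they hold in all graphs when the sizes are quasi-polynomially bounded. With arbitrary sizes, all graphs admit the factor $3+\epsilon$. The PAS of [8] does not extend to trees unless ETH fails, and polynomially bounded data do not make the problem FPT even on a path, unless FPT = W[1].

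We were not able to extend Theorem 2(b) to general graphs. The obstacle is Case 2 in Section 3.1, where deficient cuts may cross the cut at which the solution splits. Such an extension would improve the factor in Theorem 5 to $2+\epsilon$, by the argument for Theorem 4(b). It also remains open which ratio between $1+\epsilon_0$ and $2$ is the best possible in FPT time on trees.
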